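# A short proof of the Hölder continuity of local generalized projections

Claude

*Autonomous unpublished manuscript*

**Abstract:** In 2026, Bounkhel stated a theorem on the local generalized $(f,\lambda)$-projection of a lower semicontinuous function $f$ that is $V$-primal lower nice at a point $\bar x$ of a $q$-uniformly convex and $p$-uniformly smooth Banach space. For small $\lambda$, and over a small ball around $\bar x$ on which $f$ is bounded below, this projection is nonempty, single-valued, and Hölder continuous of exponent $1/(q-1)$ near $J(\bar x)$. We give a short self-contained proof. All three conclusions follow from one estimate: the $\epsilon$-minimizers of the underlying problem lie in a ball of radius $O(\epsilon^{1/q})$. The proof applies to every ball around $\bar x$ on which $f$ is bounded below. For small $\lambda$, the neighborhood and the Hölder constant that it gives are independent of $\lambda$.

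**Keywords:** local $V$-Moreau envelope; generalized $(f,\lambda)$-projection; $V$-primal lower nice functions; approximate minimizers; uniformly convex Banach spaces

**Mathematics Subject Classification:** 49J52, 49J53, 49K40

## 1. Introduction

On a Hilbert space $H$, Moreau [14] regularized a function $f$ by
$$e_\lambda f(x):=\inf_{z\in H}\Big[f(z)+\frac1{2\lambda}\|z-x\|^2\Big],\qquad \lambda>0 .$$
The points at which this infimum is attained define the proximal mapping. For nonconvex $f$, its single-valuedness and continuity can in general be expected only locally. Such results are given in [15] for prox-regular functions on $\mathbb R^n$, in [13] for primal lower nice functions on Hilbert spaces, and in [11] for Bregman proximal mappings on $\mathbb R^n$.

In a Banach space $X$, Alber [1] replaced the squared distance by
$$V(x^*,z):=\|x^*\|^2-2\langle x^*,z\rangle+\|z\|^2,\qquad x^*\in X^*,\ z\in X .$$
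Bounkhel studied the resulting projections and envelopes of nonconvex functions globally in [4, 5] and locally in [6]. Given $\bar x\in\operatorname{dom}f$ and $0<\rho<\infty$, the local $V$-Moreau envelope is
$$e^V_{\lambda,\bar x,\rho}f(x^*):=\inf_{z\in\bar x+\rho\mathbb B}\Big[f(z)+\frac1{2\lambda}V(x^*,z)\Big].$$
The local generalized projection $\pi^{f,\lambda}_{\bar x,\rho}(x^*)$ is the set of points of $\bar x+\rho\mathbb B$ at which this infimum is attained.

The main result of [6], Theorem 3.3 there, concerns a $q$-uniformly convex and $p$-uniformly smooth space, and a lower semicontinuous (l.s.c.) function that is $V$-primal lower nice at $\bar x$ and bounded below on $\bar x+\rho\mathbb B$. It asserts that, for small $\rho$ and $\lambda$, the projection is nonempty, single-valued, and Hölder continuous of exponent $1/(q-1)$ near $J(\bar x)$. The argument in [6] first obtains a Hölder estimate on the domain of the projection, from a localization lemma, Hölder estimates for the duality mapping $J$, and a hypomonotonicity result of [8]. It then fills out the domain by a limiting argument based on a density theorem of [4].

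We work instead with approximate minimizers, which always exist. Proposition 3.1 shows, by one application of the inequality defining $V$-primal lower nice functions, that the $\epsilon$-minimizers lie in a ball of radius $O(\epsilon^{1/q})$. In Theorem 3.1, existence and uniqueness then follow from Cantor's intersection theorem, and the Hölder estimate is the same bound for one particular $\epsilon$. We need no density theorem, no differentiability of the envelope, no hypomonotonicity, and no modulus of continuity for $J$.

The ingredients have well-known sources. Lemma 2.2, which we prove in full, is the iteration of Borwein and Preiss [3], with $V$ as a gauge in the sense of Li and Shi [12]; compare also Stegall's principle [16]. Deducing well-posedness from the diameters of sublevel sets goes back to Furi and Vignoli [10]. The passage from growth to stability under linear perturbations is familiar from tilt stability [9, 17]. Localizing a minimizer and reading off a subgradient through identity (2.1) below are steps that we share with [6]. Our contribution is the direct proof of Proposition 3.1 and the reduction of the theorem to it. Table 1 lists the notation.

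**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\mathbb B$, $\mathbb B_*$ | Closed unit balls of $X$ and $X^*$ |
| $J$ | Normalized duality mapping of $X$ |
| $\psi_S$ | Function equal to $0$ on $S$ and to $+\infty$ elsewhere |
| $\partial^\pi f$, $\partial^\pi_Gf$ | $V$-proximal subdifferential and its geometric version |
| $S_\epsilon(x^*)$ | Set of $\epsilon$-minimizers, defined in (3.2) |

## 2. Preliminaries

Throughout, $X$ is a real Banach space that is smooth and $q$-uniformly convex, with $q\ge2$. Smoothness means that each $y\in X$ has exactly one $Jy\in X^*$ with $\langle Jy,y\rangle=\|y\|^2=\|Jy\|^2$. The convexity assumption means that, for some $c_q>0$,
$$\|u+v\|\le 2-2c_q\|u-v\|^q\qquad\text{whenever }\|u\|=\|v\|=1 .$$
We recall the textbook fact that a uniformly smooth space, in particular a $p$-uniformly smooth one, is smooth and has a norm-to-norm continuous duality mapping (see [2]).

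Clearly $V(Jy,y)=0$, and $0\le V\le 4M^2$ on $M\mathbb B_*\times M\mathbb B$. Expanding both sides gives
$$V(x^*,z)-V(x^*,y)=V(Jy,z)-2\langle x^*-Jy,z-y\rangle. \tag{2.1}$$
The next estimate is standard. We include its proof for completeness.

**Lemma 2.1.** *Let $M>0$ and $\kappa:=2^{1-q}M^{2-q}\min\{1,4c_q\}$. Then*
$$V(Jy,z)\ge\kappa\|z-y\|^q\qquad\text{for all }y,z\in M\mathbb B. \tag{2.2}$$

*Proof.* Write $y=su$ and $z=rv$, with unit vectors $u,v$ and $s,r\in[0,M]$. Since $1+\langle Ju,v\rangle\le\|u+v\|\le2-2c_q\|u-v\|^q$, we have
$$V(Jy,z)=(s-r)^2+2sr\,(1-\langle Ju,v\rangle)\ge(s-r)^2+4c_q\,sr\|u-v\|^q .$$
It remains to compare this with
$$\|z-y\|^q\le\big(|s-r|+\min\{s,r\}\|u-v\|\big)^q\le2^{q-1}M^{q-2}\big[(s-r)^2+sr\|u-v\|^q\big].\qquad\square$$

The second lemma produces an exact minimizer of a perturbed function. It rests on the fact that an average of functions $V(x^*,\cdot)$ is again of this form, up to an additive constant.

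**Lemma 2.2.** *Let $K\subset M\mathbb B$ be closed, and let $g:K\to\mathbb R\cup\{+\infty\}$ be l.s.c. with finite infimum. Then $g+V(u^*,\cdot)$ attains its minimum on $K$ for some $u^*\in M\mathbb B_*$.*

*Proof.* Starting from $g_1:=g$, choose $y_n\in K$ and define $g_{n+1}$ so that
$$g_n(y_n)\le\inf_Kg_n+4^{-n},\qquad g_{n+1}:=g_n+2^{-n}V(Jy_n,\cdot).$$
Since $g_{n+1}(y_n)=g_n(y_n)$,
$$2^{-n}V(Jy_n,y_{n+1})=g_{n+1}(y_{n+1})-g_n(y_{n+1})\le g_n(y_n)+4^{-n-1}-\inf_K g_n\le2\cdot4^{-n}.$$
By (2.2), $\kappa\|y_{n+1}-y_n\|^q\le2^{1-n}$, so $(y_n)$ converges to some $y\in K$. Put $u^*:=\sum_{n\ge1}2^{-n}Jy_n\in M\mathbb B_*$. The l.s.c. functions $g_n$ increase to
$$g_\infty:=g+\sum_{n\ge1}2^{-n}V(Jy_n,\cdot)=g+V(u^*,\cdot)+\text{constant}.$$
For $z\in K$ and $k\le n$, we have $g_k(y_n)\le g_n(y_n)\le g_\infty(z)+4^{-n}$. Letting $n\to\infty$ and then $k\to\infty$ gives $g_\infty(y)\le g_\infty(z)$. $\square$

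We finish with the subdifferentials of [7]. Let $f(y)$ be finite. A functional $v^*$ belongs to $\partial^\pi f(y)$ if there are $\sigma,s>0$ such that
$$\langle v^*,z-y\rangle\le f(z)-f(y)+\sigma V(Jy,z)\qquad\text{for all }z\in y+s\mathbb B. \tag{2.3}$$
With the normal cone $N^\pi(S,\cdot):=\partial^\pi\psi_S$, the geometric version is
$$\partial_G^\pi f(y):=\{v^*\in X^*:(v^*,-1)\in N^\pi(\operatorname{epi}f,(y,f(y)))\}.$$
Here $X\times\mathbb R$ has the norm $(\|z\|^2+r^2)^{1/2}$, so its $V$-functional based at $(y,f(y))$ is $V(Jy,z)+(r-f(y))^2$. If (2.3) holds, then
$$\langle v^*,z-y\rangle-(r-f(y))\le\sigma\big[V(Jy,z)+(r-f(y))^2\big] \tag{2.4}$$
for all $(z,r)\in\operatorname{epi}f$ with $\|z-y\|\le s$. Hence $\partial^\pi f(y)\subset\partial^\pi_Gf(y)$.

**Remark 2.1.** The inclusion also holds if $N^\pi$ is defined through generalized projections. By (2.1), that definition asks for (2.4) on the whole epigraph, for some $\sigma$. For $\|z-y\|>s$, Lemma 2.1 and the convexity of $V(Jy,\cdot)$ give $V(Jy,z)\ge b\|z-y\|\ge bs$ with a constant $b>0$. The left side of (2.4) is at most $\|v^*\|\|z-y\|+1+(r-f(y))^2$, so it suffices to enlarge $\sigma$.

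## 3. Main results

The following class is due to Bounkhel and Bachar [8]; see also [6, Definition 3.1].

**Definition 3.1.** An l.s.c. function $f:X\to\mathbb R\cup\{+\infty\}$ is *$V$-primal lower nice* ($V$-p.l.n.) at $\bar x\in\operatorname{dom}f$ if there are $\eta_0,c_0,t_0>0$ with the following property. Whenever $t\ge t_0$, $y,z\in\bar x+\eta_0\mathbb B$, $v^*\in\partial^\pi_Gf(y)$, and $\|v^*\|\le c_0t$,
$$f(z)-f(y)-\langle v^*,z-y\rangle\ge-\frac t2V(Jy,z). \tag{3.1}$$

We work under the following hypothesis.

**(H)** *The space $X$ is smooth and $q$-uniformly convex, and $J$ is norm-to-norm continuous at $\bar x$. The function $f$ is l.s.c., $V$-p.l.n. at $\bar x$, and bounded below by $\beta\in\mathbb R$ on $K:=\bar x+\rho\mathbb B$, where $0<\rho<\infty$.*

The conditions on $X$ hold in every $q$-uniformly convex and $p$-uniformly smooth space. Let $M:=\|\bar x\|+\rho$, and let $\kappa$ be as in Lemma 2.1. For $\lambda,\epsilon>0$ and $x^*\in X^*$, put
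$$\Phi_{x^*}:=2\lambda f+V(x^*,\cdot),\qquad S_\epsilon(x^*):=\Big\{z\in K:\Phi_{x^*}(z)\le\inf_K\Phi_{x^*}+\epsilon\Big\}. \tag{3.2}$$
The infimum is finite. Thus the sets $S_\epsilon(x^*)$ are nonempty, closed, and nested, and their intersection over $\epsilon>0$ is $\pi^{f,\lambda}_{\bar x,\rho}(x^*)$.

**Proposition 3.1.** *Under (H), there is $a>0$ such that, for all $\lambda,\epsilon\in(0,a]$ and $x^*\in J\bar x+a\mathbb B_*$, the set $S_\epsilon(x^*)$ lies in a closed ball of radius $(4\epsilon/\kappa)^{1/q}$.*

*Proof.* **Step 1: choice of $a$.** Suppose that $\lambda$, $\epsilon$, and $\|x^*-J\bar x\|$ are at most $a$, and let $z\in S_\epsilon(x^*)$. Then $\Phi_{x^*}(z)\le\Phi_{x^*}(\bar x)+\epsilon$, so (2.2) and (2.1) give
$$\kappa\|z-\bar x\|^q\le V(x^*,z)-V(x^*,\bar x)+2\langle x^*-J\bar x,z-\bar x\rangle\le a\big[1+2(f(\bar x)-\beta)+2\rho\big].$$
Since $J$ is continuous at $\bar x$, we can fix $a\in(0,1/(2t_0)]$ so small that, for all such $\lambda,\epsilon,x^*$,
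$$\|z-\bar x\|<\min\{\rho,\eta_0\}\quad\text{and}\quad\|x^*-Jz\|+\frac a{2M}\le\frac{c_0}2\qquad\text{for every }z\in S_\epsilon(x^*). \tag{3.3}$$

**Step 2: the center.** Let $\theta:=\epsilon/(4M^2)$. Lemma 2.2, applied to $\Phi_{x^*}/\theta$, gives $u^*\in M\mathbb B_*$ and a minimizer $y$ over $K$ of
$$G:=\Phi_{x^*}+\theta V(u^*,\cdot).$$
On $K$ we have $\Phi_{x^*}\le G\le\Phi_{x^*}+\epsilon$. Therefore $y\in S_\epsilon(x^*)$, and $G(z)-G(y)\le2\epsilon$ for every $z\in S_\epsilon(x^*)$.

**Step 3: the radius.** Put $v^*:=\lambda^{-1}[x^*-Jy+\theta(u^*-Jy)]$. Identity (2.1), applied to $x^*$ and to $u^*$, gives
$$G(z)-G(y)=2\lambda\big[f(z)-f(y)-\langle v^*,z-y\rangle\big]+(1+\theta)V(Jy,z),\qquad z\in K. \tag{3.4}$$
The left side is nonnegative, and $y$ is interior to $K$ by (3.3). Hence $v^*\in\partial^\pi f(y)\subset\partial^\pi_Gf(y)$. Also by (3.3),
$$\lambda\|v^*\|\le\|x^*-Jy\|+2M\theta\le c_0/2 .$$
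So (3.1) applies with $t:=1/(2\lambda)\ge t_0$ to every $z\in S_\epsilon(x^*)$. Inserting it into (3.4), we obtain
$$2\epsilon\ge G(z)-G(y)\ge-\tfrac12V(Jy,z)+(1+\theta)V(Jy,z)\ge\frac\kappa2\|z-y\|^q .\qquad\square$$

The main theorem now follows directly.

**Theorem 3.1.** *Under (H), there are $\lambda_0,\delta>0$ such that $\pi^{f,\lambda}_{\bar x,\rho}(x^*)$ consists of exactly one point for all $\lambda\in(0,\lambda_0]$ and $x^*\in J\bar x+\delta\mathbb B_*$. Moreover, for these $\lambda$ and all $x_1^*,x_2^*\in J\bar x+\delta\mathbb B_*$,*
$$\big\|\pi^{f,\lambda}_{\bar x,\rho}(x_2^*)-\pi^{f,\lambda}_{\bar x,\rho}(x_1^*)\big\|\le\gamma\,\|x_2^*-x_1^*\|^{\frac1{q-1}},\qquad\gamma:=\Big(\frac{2^{q+3}}\kappa\Big)^{\frac1{q-1}}. \tag{3.5}$$

*Proof.* Take $a$ from Proposition 3.1, and set $\lambda_0:=a$ and $\delta:=\min\{a,a/(8\rho)\}$. The diameters of the sets $S_\epsilon(x^*)$ tend to $0$ with $\epsilon$. By Cantor's intersection theorem, their intersection $\pi^{f,\lambda}_{\bar x,\rho}(x^*)$ is a single point.

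Let $y_i$ be the projection of $x_i^*$ for $i=1,2$. We may assume that $y_1\ne y_2$, and hence that $x_1^*\ne x_2^*$. Then
$$\epsilon:=2\|x_2^*-x_1^*\|\,\|y_2-y_1\|$$
satisfies $0<\epsilon\le8\delta\rho\le a$. Since $y_2$ minimizes $\Phi_{x_2^*}$ on $K$,
$$\Phi_{x_1^*}(y_2)-\Phi_{x_1^*}(y_1)=\Phi_{x_2^*}(y_2)-\Phi_{x_2^*}(y_1)+2\langle x_2^*-x_1^*,y_2-y_1\rangle\le\epsilon .$$
Thus both $y_1$ and $y_2$ lie in $S_\epsilon(x_1^*)$, and Proposition 3.1 gives
$$\|y_2-y_1\|^q\le2^q\cdot\frac{4\epsilon}\kappa=\frac{2^{q+3}}\kappa\|x_2^*-x_1^*\|\,\|y_2-y_1\| .$$
Dividing by $\|y_2-y_1\|$ yields (3.5). $\square$

**Remark 3.1.**

1) Theorem 3.1 contains [6, Theorem 3.3]. The hypotheses of that theorem imply (H), and its constants $\lambda_0$, $\delta_1$, and $\gamma_\lambda$ may be taken to be $t_0a$, $\delta$, and $\gamma$.

2) In [6], the size of the subgradient at a projection is controlled through an upper bound on $\rho$. The proof of [6, Proposition 3.4] uses for this purpose the inequality $\rho^{p-2}<(\|\bar x\|+\rho)^{p-2}$, which is reversed when $p<2$ and $\bar x\neq0$. Our proof does not need this step, because $S_\epsilon(x^*)$ is confined to an arbitrarily small ball around $\bar x$ once $a$ is small, whatever the value of $\rho$.

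## 4. Conclusions

Under (H), one bound on approximate minimizers yields the existence, uniqueness, and Hölder continuity of the local generalized projection near $J\bar x$ for small $\lambda$. Besides shortening the proof of [6, Theorem 3.3], the argument strengthens its statement in three ways:

- The radius $\rho$ is restricted only by the requirement that $f$ be bounded below on $\bar x+\rho\mathbb B$.
- The neighborhood of $J\bar x$ and the Hölder constant are the same for all $\lambda\in(0,\lambda_0]$. The constant depends only on $q$, $c_q$, and $\|\bar x\|+\rho$.
- The $p$-uniform smoothness of $X$ is replaced by smoothness together with norm-to-norm continuity of $J$ at $\bar x$.

## References

1. Y. I. Alber, Generalised projection operators in Banach spaces: properties and applications, *Functional Differential Equations*, **1** (1994), 1–21.
2. Y. Alber, I. Ryazantseva, *Nonlinear ill-posed problems of monotone type*, Dordrecht: Springer, 2006.
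3. J. M. Borwein, D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, *Trans. Amer. Math. Soc.*, **303** (1987), 517–527.
4. M. Bounkhel, Generalized $(f,\lambda)$-projection operator on closed nonconvex sets and its applications in reflexive smooth Banach spaces, *AIMS Mathematics*, **8** (2023), 29555–29568.
5. M. Bounkhel, $V$-Moreau envelope of nonconvex functions on smooth Banach spaces, *AIMS Mathematics*, **9** (2024), 28589–28610.
6. M. Bounkhel, Local $V$-Moreau envelope of nonconvex functions, *AIMS Mathematics*, **11** (2026), 21012–21035.
7. M. Bounkhel, R. Al-Yusof, Proximal analysis in reflexive smooth Banach spaces, *Nonlinear Anal.*, **73** (2010), 1921–1939.
8. M. Bounkhel, M. Bachar, Primal lower nice functions in reflexive smooth Banach spaces, *Mathematics*, **8** (2020), 2066.
9. D. Drusvyatskiy, A. S. Lewis, Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential, *SIAM J. Optim.*, **23** (2013), 256–267.
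10. M. Furi, A. Vignoli, About well-posed optimization problems for functionals in metric spaces, *J. Optim. Theory Appl.*, **5** (1970), 225–229.
11. E. Laude, P. Ochs, D. Cremers, Bregman proximal mappings and Bregman–Moreau envelopes under relative prox-regularity, *J. Optim. Theory Appl.*, **184** (2020), 724–761.
12. Y. Li, S. Shi, A generalization of Ekeland's $\epsilon$-variational principle and its Borwein–Preiss smooth variant, *J. Math. Anal. Appl.*, **246** (2000), 308–319.
13. S. Marcellin, L. Thibault, Evolution problems associated with primal lower nice functions, *J. Convex Anal.*, **13** (2006), 385–421.
14. J. J. Moreau, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France*, **93** (1965), 273–299.
15. R. A. Poliquin, R. T. Rockafellar, Prox-regular functions in variational analysis, *Trans. Amer. Math. Soc.*, **348** (1996), 1805–1838.
16. C. Stegall, Optimization of functions on certain subsets of Banach spaces, *Math. Ann.*, **236** (1978), 171–176.
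17. X. Y. Zheng, J. Zhu, Stable well-posedness and tilt stability with respect to admissible functions, 2016, arXiv:1603.03163.
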